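\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{ther}{Theorem}
\newtheorem{deft}{Definition}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\Pmax}{P_{\max}}
\newcommand{\Pav}{P_{\mathrm{av}}}
\newcommand{\Ec}{E_{\mathrm{c}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Tightness of the Union Bound Above the Critical Exponent, With Application to Lattice Gaussian Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that, on the additive white Gaussian noise (AWGN) channel, the union bound is exponentially tight for every sequence of lattices whose error exponent exceeds $\frac12\log\frac e2$. In this range the theta series alone determines the error exponent, and the threshold cannot be lowered. A corresponding result holds for the maximal error probability of arbitrary finite codes under a per-codeword power constraint, the threshold being Shannon's exponent at the critical rate. Hence, below the critical rate, the reliability function of the AWGN channel equals the best exponent of the union bound. As an application, we show that a sequence of lattices attains Poltyrev's exponent at all noise levels if and only if its distance spectrum is at most that of a random lattice, up to a subexponential factor. Every such sequence achieves the AWGN channel capacity with centered lattice Gaussian coding when the signal-to-noise ratio exceeds $e-1$, with no dither and no separate assumption on the flatness factor.
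\end{abstract}

\section{Introduction}

The performance of a code on the additive white Gaussian noise (AWGN) channel is usually estimated by adding up pairwise error probabilities. For a lattice, this union bound is a value of the theta series. The bound is known to give the right exponent for the random ensembles below the critical rate, and to be loose above it \cite{Shannon59,Poltyrev}. For an individual code the pairwise error events may overlap heavily, and it is not clear when the bound can be trusted.

The question is central to the lattice Gaussian coding scheme of Ling and Belfiore \cite{LB}, which dispenses with the shaping lattice and the dither of Erez and Zamir \cite{ErezZamir}. Its analysis asks two things of one lattice: Poltyrev's error exponent, and a small flatness factor \cite{LLBS}. The first concerns the Voronoi cell and the second the theta series. Both are obtained by averaging over an ensemble. To deduce the second from the first for a given lattice, one must bound the theta series \emph{by} the error probability, which is the union bound in reverse. Campello, Dadush and Ling \cite{CDL} avoid the flatness condition by means of a random shift. They ask for a tighter link between the two quantities, and suggest that the union bound should be tight when the error probability is exponentially small in the dimension.

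In this paper, we determine the range of error exponents in which this is always so. Let $P_e$ be the error probability of a lattice $\Lambda\subset\R^n$ at noise variance $\sigma^2$, and let
\[
U=\sum_{x\in\Lambda\setminus\{0\}}e^{-\|x\|^2/8\sigma^2}.
\]
We show that every lattice with $U\ge e^{-O(n)}$ satisfies
\begin{equation}\label{eq:intro}
U\ \ge\ P_e\ \ge\ e^{-O(\sqrt{n\log n})}\min\bigl\{U,\ (2/e)^{n/2}\bigr\}.
\end{equation}
Theorem~\ref{thm:main} covers smaller $U$ as well. Thus $P_e$ and $U$ have the same exponent whenever that of $P_e$ exceeds $\frac12\log\frac e2$. For every smaller positive exponent there are lattices for which they differ.

The proof does not use linearity. It gives the same lower bound on the maximal error probability of any finite code. If every codeword obeys a power constraint, the threshold improves to Shannon's exponent at the critical rate. Below that rate, finding the reliability function of the AWGN channel is therefore \emph{equivalent} to minimizing a sum over pairs of codewords.

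Lower bounds on the error probability in terms of distances have a long history. Cohen and Merhav \cite{CM} refined de Caen's inequality. The works \cite{ABL,BM,Burnashev,BHL} use linear programming to find a large component of the distance spectrum, and then bound the overlaps among the associated error events. In this way the reliability function has been found on an interval below the critical rate for certain channel parameters \cite{BM,Burnashev,BHL}. These are the closest predecessors of our theorem. To our knowledge, none of them yields tightness for every code in the whole range above the critical exponent. For lattices, Chung, Dadush, Liu and Peikert \cite{CDLP} compared $P_e$ with the theta series up to a factor $2$ in $\sigma$.

Our method does not count overlaps. We tilt the noise toward the events that dominate the union bound. If these events involve few codewords, the bound is nearly tight. If they involve many, the transmitted codeword is statistically like its competitors. This symmetry fixes the Fisher information of the tilted noise in terms of its power. Stam's inequality then shows that the tilt costs at most the critical exponent, so errors cannot be rarer than that.

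We return to lattice Gaussian coding at the end. For lattices that attain Poltyrev's exponent, we show that the flatness factor is automatically subexponential in the relevant range. This suffices for the centered scheme to achieve capacity when the signal-to-noise ratio (SNR) exceeds $e-1$. That threshold is the one reported in \cite{LB}; what is new is that no ensemble and no second design criterion are needed. The assumption on the exponent is stronger than a merely vanishing error probability, and we do not treat the latter.

The paper is organized as follows. Section II collects the preliminaries. Section III proves the lower bound and its consequences for error exponents. Section IV treats the flatness factor and lattice Gaussian coding. Section V closes with open questions.

All logarithms are natural, and rates are in nats. Implied constants are absolute unless a subscript indicates otherwise.

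\section{Union Bound, Theta Series and Flatness Factor}

We write $\varphi_t$ for the Gaussian density on $\R^n$ with mean zero and variance $t$ per dimension.

\subsection{Constellations and the Union Bound}

A \emph{constellation} $\C\subset\R^n$ is a full-rank lattice or a finite set of at least two points. The two cases can be handled together. For a finite set, let $\C_0=\C$ and $\Omega=\R^n$. For a lattice, let $\C_0=\{0\}$ and let $\Omega$ be a fundamental parallelepiped. Put $K=|\C_0|$. We often use the unfolding identity
\begin{equation}\label{eq:unfold}
\sum_{c\in\C_0}\int_{\R^n}h_c(y)\,dy=\int_\Omega\sum_{c\in\C}h_c(y)\,dy,
\end{equation}
where in the lattice case $h_c(y)=h_0(y-c)$.

Let $P(c)$ be the error probability of minimum-distance decoding when $c$ is sent and the noise variance is $\sigma^2$. Let $\Pav$ and $\Pmax$ be its average and maximum over $\C_0$. For a lattice, both equal $P_e=P_e(\Lambda,\sigma^2)$. The union bound, in Bhattacharyya form, is
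\begin{equation}\label{eq:union}
\Pav\le U\triangleq\frac1K\sum_{c\in\C_0}\ \sum_{c'\in\C\setminus\{c\}}e^{-\|c-c'\|^2/8\sigma^2}.
\end{equation}

\begin{lem}\label{lem:mono}
The sum $\sum_{c\in\C_0}\sum_{c'\in\C}\varphi_t(c-c')$ is nonincreasing in $t$.
\end{lem}

\begin{IEEEproof}
The sum equals $\int_\Omega(\sum_{c\in\C}\varphi_{t/2}(y-c))^2dy$, and convolution with a probability density does not increase an $L^2$ norm.
\end{IEEEproof}

\begin{deft}[Critical exponent]
A finite constellation has \emph{power} $A\in(0,\infty)$ if $\|c\|^2\le nA\sigma^2$ for all $c\in\C$. Every constellation has power $A=\infty$. Let
\[
w_A=\frac{A+2-\sqrt{A^2+4}}{4},\qquad w_\infty=\frac12 .
\]
The critical exponent is
\[
\Ec(A)=w_A+\tfrac12\log(1-w_A).
\]
In particular, $\Ec(\infty)=\frac12\log\frac e2$.
\end{deft}

For finite $A$, the critical rate of the AWGN channel is $R_{\mathrm c}=\frac12\log(1+\frac A2-w_A)$. At rates $R\le R_{\mathrm c}$, the random coding exponent is $\Ec(A)+R_{\mathrm c}-R$; see \cite{Shannon59} and \cite[Sec.~7.4]{Gallager}.

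\subsection{Lattices}

In statements about exponents, we scale a lattice so that its volume is
\begin{equation}\label{eq:norm}
V=(2\pi e)^{n/2}.
\end{equation}
The Poltyrev limit is then $\sigma^2=1$. Noise variance $1/\mu$ corresponds to the volume-to-noise ratio (VNR) $V^{2/n}/\sigma^2=2\pi e\mu$. Poltyrev \cite{Poltyrev} showed that lattices can achieve the exponent
\[
E_P(\mu)=\begin{cases}\frac12(\mu-1-\log\mu),&1<\mu\le2,\\
\frac12\log\frac{e\mu}4,&2\le\mu\le4,\\
\mu/8,&\mu\ge4,\end{cases}
\]
and that it is optimal for $\mu\le2$. Note that $E_P(2)=\Ec(\infty)$.

We write the theta series without its constant term as
\[
S(T)=\sum_{x\in\Lambda\setminus\{0\}}e^{-\|x\|^2/2T},
\]
so that $U=S(4\sigma^2)$. For a function $h$, let $\bar h(y)=\sum_{x\in\Lambda}h(y+x)$. The flatness factor \cite{LLBS} at variance $T$ is $\epsilon(T)=\max_y|V\bar\varphi_T(y)-1|$. Under (\ref{eq:norm}), Poisson summation gives
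\begin{equation}\label{eq:flat}
1+\epsilon(T)=\Bigl(\frac eT\Bigr)^{n/2}(1+S(T))=\sum_{\xi\in\Lambda^*}e^{-2\pi^2T\|\xi\|^2}.
\end{equation}

\subsection{Fisher Information}

Let $\nu$ be a probability density on $\R^n$ with finite second moment and finite Fisher information $J(\nu)=4\int\|\nabla\sqrt\nu\|^2$. Stam's inequality and the Cram\'er--Rao inequality \cite{Stam,DCT} state that
\begin{align}
h(\nu)&\ge\frac n2\log\frac{2\pi en}{J(\nu)},\label{eq:stam}\\
J(\nu)\operatorname{tr}\operatorname{Cov}(\nu)&\ge n^2,\label{eq:cr}
\end{align}
where $h(\nu)$ is the differential entropy.

\section{Error Probability And The Union Bound}

Until Theorem~\ref{thm:main}, we take $\sigma=1$ and set
\begin{equation}\label{eq:m}
m=n+2+\log(1+1/U).
\end{equation}
For a received vector $y$, define
\begin{gather*}
a_c(y)=\sqrt{\varphi_1(y-c)},\qquad F=\sum_{c\in\C}a_c,\\
p_c=a_c/F,\qquad q=\sum_{c\in\C}p_c^2 .
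\end{gather*}
We think of $1/q(y)$ as the length of the list of plausible codewords. In the lattice case, $F$ and $q$ are periodic.

\subsection{Short Lists}

The identity
\[
a_c(y)a_{c'}(y)=e^{-\|c-c'\|^2/8}\,\varphi_1\Bigl(y-\frac{c+c'}2\Bigr)
\]
shows that $a_c(y)a_{c'}(y)/(KU)$ is a probability density on the triples $(c,c',y)$ with $c\in\C_0$ and $c'\in\C\setminus\{c\}$. Call this law $\Pi$, and put $X=c'-c$ and $Z=y-c$. Under $\Pi$,
\begin{equation}\label{eq:pair}
Z=\frac X2+N,\qquad \log\frac{a_{c'}(y)}{a_c(y)}=\frac{\ip XN}2,
\end{equation}
where $N$ is standard Gaussian and independent of $X$.

\begin{lem}\label{lem:tail}
We have $\E_\Pi\|Z\|^4=O(m^2)$. There is $\tau=O(\sqrt{m\log m})$ such that $\Pi(|\ip XN|>2\tau)\le m^{-6}/8$.
\end{lem}

\begin{IEEEproof}
Lemma~\ref{lem:mono}, with $t=4$ and $t=8$, gives
\[
\E_\Pi\, e^{\|X\|^2/16}\le2^{n/2}(1+U)/U\le e^m .
\]
This implies the moment bound. For $M=16(m+\log(16m^6))$, it also gives $\Pi(\|X\|^2>M)\le m^{-6}/16$. Given $X$ with $\|X\|^2\le M$, the probability that $|\ip XN|>2\tau$ is at most $2e^{-2\tau^2/M}$. Take $\tau^2=\frac M2\log(32m^6)$.
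\end{IEEEproof}

Let $\mathcal S=\{y:q(y)\ge1/(2m^2)\}$ be the set where the list is short. The next lemma says that the union bound is nearly tight unless this set is negligible under $\Pi$.

\begin{lem}\label{lem:short}
Either $\Pmax\ge Ue^{-\tau}/(8m^6)$, or
\begin{equation}\label{eq:long}
\Pi(y\in\mathcal S)\le m^{-4}.
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $*$ denote the codeword closest to $y$, which is unique for almost every $y$. Since $q\le a_*/F$, we have $F\le2m^2a_*$ on $\mathcal S$. Therefore, on $\mathcal S$,
\[
\sum_{c\ne c'}a_ca_{c'}\le F^2-a_*^2\le2F(F-a_*)\le4m^2\sum_{c\ne*}a_*a_c .
\]
Split the last sum according to whether $a_*\le e^\tau a_c$. It is at most
\[
e^\tau\sum_{c\ne*}a_c^2+\sum_{c\ne c'}a_ca_{c'}\mathbf 1\Bigl\{\Bigl|\log\frac{a_{c'}}{a_c}\Bigr|>\tau\Bigr\}.
\]
By (\ref{eq:unfold}), $\int_\Omega\sum_{c\ne*}a_c^2=K\Pav$. Integrating, and using (\ref{eq:pair}) and Lemma~\ref{lem:tail}, we obtain
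\[
\Pi(y\in\mathcal S)\le4m^2e^\tau\,\frac{\Pmax}U+\frac{m^{-4}}2 .
\]
The lemma follows.
\end{IEEEproof}

\subsection{Long Lists}

Now suppose that (\ref{eq:long}) holds. We construct a noise distribution under which decoding almost always fails. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$, with $|\chi'|\le3$. Let $u(y)=\chi(m^2q(y))$, and define a law on $\C_0\times\R^n$ by
\begin{equation}\label{eq:nu}
\nu(c,y)=\frac{a_c(y)F(y)u(y)^2}{KU_1},\quad KU_1=\int_\Omega F^2u^2 .
\end{equation}
Since $u=1$ outside $\mathcal S$, we have $U_1\ge(1-m^{-4})U\ge U/2$. Let $\nu_c$ be the conditional density of $y$ given $c$. It is smooth, and it and its gradient have Gaussian decay. In this subsection, $\E$ denotes expectation under $\nu$, and again $Z=y-c$. Put
\begin{align*}
g(y)&=\sum_{c\in\C}p_c(y)(y-c)=-2\nabla\log F(y),\\
\eta(y)&=\nabla\log u(y)^2\quad\text{where }u(y)>0 .
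\end{align*}

The factor $Fu^2$ in (\ref{eq:nu}) treats all codewords alike. By (\ref{eq:unfold}), this gives
\begin{equation}\label{eq:sym}
\E\ip Z{v(y)}=\E\ip{g(y)}{v(y)}
\end{equation}
for every square-integrable vector field $v$, assumed periodic in the lattice case. The cutoff varies only on $\mathcal S$, so its gradient contributes little. The following lemma is proved in Appendix~\ref{app:cut}.

\begin{lem}\label{lem:cut}
Under (\ref{eq:long}), $\E\|\eta\|^2=O(1)$ and $\beta\triangleq\E\ip g\eta=O(1)$.
\end{lem}

The main step is to bound the cost of replacing the true noise by the tilted one.

\begin{lem}[Cost of the tilt]\label{lem:div}
Let $D=\E[D(\nu_c\|\varphi_1(\cdot-c))]$ be the average Kullback--Leibler divergence. Under (\ref{eq:long}),
\[
D\le n\Ec(\infty)+O(1).
\]
If $\C$ has finite power $A$, then $D\le n\Ec(A)+O_A(\sqrt n)$.
\end{lem}

\begin{IEEEproof}
Define $w\ge-\frac12$ by $\E\|Z\|^2=n(1+2w)$. The score of $\nu_c$ is
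\begin{equation}\label{eq:score}
\nabla\log\nu_c=-\tfrac12(Z+g)+\eta .
\end{equation}
Integration by parts gives $\E\ip Z{\nabla\log\nu_c}=-n$. By (\ref{eq:sym}), this reads
\begin{equation}\label{eq:g}
\E\|g\|^2=n(1-2w)+2\beta .
\end{equation}
Let $J=\E J(\nu_c)$. Squaring (\ref{eq:score}), and using (\ref{eq:sym}), (\ref{eq:g}) and Lemma~\ref{lem:cut}, we find
\begin{align}
J&=\tfrac14\bigl(\E\|Z\|^2+3\E\|g\|^2\bigr)-2\beta+\E\|\eta\|^2\nonumber\\
&=n(1-w)+O(1).\label{eq:J}
\end{align}
Now $D=-\E h(\nu_c)+\frac n2\log2\pi+\frac12\E\|Z\|^2$. Thus (\ref{eq:stam}) and Jensen's inequality give
\begin{equation}\label{eq:D}
D\le nw+\frac n2\log\frac Jn .
\end{equation}
Since $\log z\le2z-1-\log2$, we obtain
\[
D\le nw+J-\frac n2(1+\log2)=\frac n2\log\frac e2+O(1).
\]
This is the first assertion.

Now let $A$ be finite. By the first assertion, we may assume that $n$ is large in terms of $A$. Then (\ref{eq:g}) gives $w\le\frac34$. Integration by parts also gives $\E\ip c{\nabla\log\nu_c}=0$, that is,
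\[
\E\ip c{Z+g}=2\E\ip c\eta=O_A(\sqrt n).
\]
Writing $c=(y-g)-(Z-g)$, and using (\ref{eq:sym}) and (\ref{eq:g}), we have
\[
\E\ip c{Z-g}=-\E\|Z-g\|^2=-4nw+2\beta .
\]
Hence $\E\ip cZ=-2nw+O_A(\sqrt n)$. By the Cauchy--Schwarz inequality, $(\E\ip cZ)^2\le nA\,\E\|\E[Z|c]\|^2$. Therefore
\[
\frac1n\E\operatorname{tr}\operatorname{Cov}(\nu_c)\le1+2w-\frac{4w^2}A+O_A(n^{-1/2}).
\]
By (\ref{eq:cr}) and Cauchy--Schwarz, $J\cdot\E\operatorname{tr}\operatorname{Cov}(\nu_c)\ge n^2$. With (\ref{eq:J}), this yields
\[
(1-w)\Bigl(1+2w-\frac{4w^2}A\Bigr)-1\ge-O_A(n^{-1/2}).
\]
The left side equals $\frac{4w}A(w-w_A)(w-w'_A)$, where
\[
w'_A=\frac{A+2+\sqrt{A^2+4}}4>1 .
\]
As $w\le\frac34$, it follows that $w\le w_A+O_A(n^{-1/2})$. The function $w+\frac12\log(1-w)$ increases for $w\le\frac12$ and is Lipschitz on $[-\frac12,\frac34]$. So (\ref{eq:J}) and (\ref{eq:D}) give the second assertion.
\end{IEEEproof}

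Combining the two cases leads to our main result.

\begin{ther}[Reverse union bound]\label{thm:main}
For each $A\in(0,\infty]$ there is a constant $\kappa_A$ with the following property. For every $n$ and $\sigma$, every lattice or finite code in $\R^n$ of power $A$ satisfies
\[
\Pmax\ge e^{-\kappa_A\sqrt{m\log m}}\ \min\bigl\{U,\ e^{-n\Ec(A)}\bigr\},
\]
where $m=n+2+\log(1+1/U)$.
\end{ther}

\begin{IEEEproof}
In the first case of Lemma~\ref{lem:short}, the bound follows from the estimate of $\tau$. So assume (\ref{eq:long}). Under $\nu$, the probability that $c$ is the closest codeword is $\E[\max_{c'}p_{c'}]$. This is at most $\E\sqrt q\le1/m$.

Let $\mathcal E_c$ be the set of $y$ that are not decoded to $c$. Data processing gives
\[
D(\nu_c\|\varphi_1(\cdot-c))\ge\nu_c(\mathcal E_c)\log\frac1{\Pmax}-\log2 .
\]
Averaging over $c$, we obtain
\[
\Bigl(1-\frac1m\Bigr)\log\frac1{\Pmax}\le D+\log2 .
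\]
Since $m\ge n+2$, Lemma~\ref{lem:div} gives $\log(1/\Pmax)\le n\Ec(A)+O_A(\sqrt n)$.
\end{IEEEproof}

\begin{rem}
The last step is the usual change of measure behind sphere-packing bounds. Apart from the cutoff, (\ref{eq:nu}) is the tilt associated with Gallager's bound at parameter $\rho=1$ \cite{Gallager}. The point of the proof is (\ref{eq:J}), which holds whatever the geometry of the code.
\end{rem}

\subsection{Error Exponents}

\begin{corol}[Tightness of the union bound]\label{cor:tight}
Consider constellations of a fixed power $A\in(0,\infty]$, with $n\to\infty$. If
\[
\liminf_{n\to\infty}-\tfrac1n\log\Pmax>\Ec(A),
\]
then $\Pav\le U\le\Pmax^{1-o(1)}$. In particular, lattices with error exponent above $\frac12\log\frac e2$ satisfy
\[
\frac{\log S(4\sigma^2)}{\log P_e(\Lambda,\sigma^2)}\to1 .
\]
\end{corol}

\begin{IEEEproof}
If $U\ge e^{-n\Ec(A)}$ along a subsequence, then $m=O(n)$ there, and Theorem~\ref{thm:main} contradicts the hypothesis. So $U<e^{-n\Ec(A)}$ for large $n$. Then $m=O_A(\log(1/U))$, and the theorem gives $\log(1/\Pmax)\le(1+o(1))\log(1/U)$.
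\end{IEEEproof}

For a class of sequences of constellations, the \emph{reliability function} is the supremum of $\liminf-\frac1n\log\Pav$ over the class. Define the \emph{best union exponent} in the same way, with $U$ in place of $\Pav$.

\begin{corol}[Reliability functions]\label{cor:rel}
The reliability function equals the best union exponent for each of the following classes:
\begin{enumerate}
\item lattices at VNR $2\pi e\mu$, for any $\mu>2$;
\item finite codes of power $A<\infty$ with $\liminf\frac1n\log K\ge R$, for any $0<R<R_{\mathrm c}$.
\end{enumerate}
\end{corol}

\begin{IEEEproof}
One inequality is (\ref{eq:union}). In both classes, the achievable exponents recalled in Section II exceed the critical one. It therefore suffices to consider sequences whose exponent does so too. For lattices, apply Corollary~\ref{cor:tight}. For finite codes, first delete the worse half of the codewords. This preserves the rate and makes $\Pmax$ at most twice the original $\Pav$.
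\end{IEEEproof}

\begin{prop}[Sharpness for lattices]\label{prop:sharp}
For every $E\in(0,\frac12\log\frac e2)$ there are lattices with error exponent $E$ for which $U/P_e$ grows exponentially.
\end{prop}

\begin{IEEEproof}
Choose $\mu\in(1,2)$ with $E_P(\mu)=E$, and take lattices achieving this optimal exponent. Cohn and de Courcy-Ireland \cite{CdCI} proved that, for fixed $0<\alpha<4\pi/e$, lattices of unit volume satisfy
\[
\sum_{x\ne0}e^{-\alpha\|x\|^2}\ge(1+o(1))(\pi/\alpha)^{n/2}.
\]
Under (\ref{eq:norm}), this says that $S(T)\ge(1+o(1))(T/e)^{n/2}$ for $T>e^2/4$. With $T=4/\mu>2$, the exponent of $U$ is at most $\frac12\log\frac{e\mu}4<E_P(\mu)$.
\end{IEEEproof}

\begin{rem}
Corollary~\ref{cor:tight} makes precise the suggestion in \cite[Sec.~IV-B]{CDL}. Let $\sigma_1$ and $\sigma_2$ be the noise levels at which $P_e$ and $U$, respectively, equal $\varepsilon$. Then $\sigma_2\le\sigma_1$. Suppose that $\varepsilon\le(2/e)^{n/2}e^{-\delta n}$ for a fixed $\delta>0$. At $\sigma_1$ we have $U\le\varepsilon^{1-o(1)}$. Since $S(T/\lambda)\le S(T)^\lambda$ for $\lambda\ge1$, it follows that $\sigma_1/\sigma_2\to1$. In the notation of \cite{CDL}, the inequality $\mathrm{err}_\varepsilon^{-1}(\Lambda)\le2\eta_\varepsilon(\Lambda^*)$ of \cite{CDLP} is then an asymptotic equality for all lattices.
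\end{rem}

\section{Flatness And Lattice Gaussian Coding}

\subsection{Lattices Attaining Poltyrev's Exponent}

The error analysis in \cite{LB} uses the following property.

\begin{deft}[Poltyrev-good lattices]
A sequence of lattices, scaled as in (\ref{eq:norm}), is \emph{Poltyrev-good} if, for every $\mu>1$,
\[
P_e(\Lambda,1/\mu)\le e^{-nE_P(\mu)+o(n)}.
\]
\end{deft}

Let $N_\Lambda(r)$ be the number of nonzero lattice vectors of norm at most $r$. For a random lattice, its mean is the volume of the ball divided by $V$. This is $(r^2/n)^{n/2}$ up to a factor of order $\sqrt n$. It is classical that a spectrum of this size suffices for Poltyrev's exponent \cite{Poltyrev}. We can now show that it is also necessary. The proof is in Appendix~\ref{app:spec}.

\begin{ther}[Characterization of Poltyrev-good lattices]\label{thm:spec}
For a sequence of lattices satisfying (\ref{eq:norm}), the following are equivalent:
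\begin{enumerate}
\item[(a)] the sequence is Poltyrev-good;
\item[(b)] $S(T)\le(T/e)^{n/2}e^{o(n)}$ for every $T\in[1,2)$;
\item[(c)] $N_\Lambda(r)\le(r^2/n)^{n/2}e^{o(n)}$, uniformly in $r>0$.
\end{enumerate}
If they hold, then the bound in (b) holds for every $T>0$, and
\begin{equation}\label{eq:flatlim}
\lim_{n\to\infty}\frac1n\log(1+\epsilon(T))=\max\Bigl\{0,\ \frac12\log\frac eT\Bigr\}.
\end{equation}
\end{ther}

\begin{rem}
By (\ref{eq:flat}), no sequence has a smaller limit in (\ref{eq:flatlim}). Thus the flatness factor of Poltyrev-good lattices is subexponential exactly when the VNR is at most $2\pi$. It need not vanish. Adding an orthogonal summand $n\mathbb Z$ and restoring (\ref{eq:norm}) preserves Poltyrev-goodness, but makes $\epsilon(T)$ at least of order $n$.
\end{rem}

\subsection{Coding Theorem}

Consider the scheme of \cite{LB} with zero shift. The codeword $X\in\Lambda$ has probability proportional to $e^{-\|X\|^2/2\sigma_s^2}$, and the rate is $\frac1nH(X)$. The channel output is $Y=X+W$, with noise variance $\sigma_w^2$. Put
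\[
\SNR=\frac{\sigma_s^2}{\sigma_w^2},\quad
\alpha=\frac{\sigma_s^2}{\sigma_s^2+\sigma_w^2},\quad
\tilde\sigma^2=\alpha\sigma_w^2 .
\]
The minimum mean-square error (MMSE) lattice decoder returns the lattice point closest to $\alpha Y$. By Banaszczyk's lemma \cite{Banaszczyk}, \cite[Lemma~1]{LB}, the power per dimension is at most $\sigma_s^2$.

\begin{ther}[Coding theorem]\label{thm:code}
Take any Poltyrev-good sequence, rescaled so that $V^{2/n}=2\pi e\mu\tilde\sigma^2$, where $1<\mu<(1+\SNR)/e$. Then the power of the centered lattice Gaussian tends to $\sigma_s^2$, and its rate tends to $\frac12\log\frac{1+\SNR}\mu$. The error probability of MMSE lattice decoding is at most $e^{-n\theta E_P(\mu)+o(n)}$, where
\[
\theta=\min\Bigl\{1,\ \frac{2\,\SNR}{e\mu}-1\Bigr\}>0 .
\]
In particular, rates arbitrarily close to $\frac12\log(1+\SNR)$ are achievable whenever $\SNR>e-1$.
\end{ther}

\begin{IEEEproof}
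Change units so that (\ref{eq:norm}) holds. Then $\tilde\sigma^2=t\triangleq1/\mu$ and $\sigma_s^2=T\triangleq(1+\SNR)/\mu>e$.

\emph{Rate.} By (\ref{eq:flat}) and (\ref{eq:flatlim}), $\frac1n\log(1+S(T'))\to\frac12\log(T'/e)$ for all $T'>e$. These functions are convex in $1/T'$, so their derivatives converge as well. Hence $\frac1n\E\|X\|^2\to T$, and
\[
\frac{H(X)}n=\frac{\log(1+S(T))}n+\frac{\E\|X\|^2}{2nT}\to\frac12\log T .
\]

\emph{Error probability.} The joint density of $X=x$ and $\alpha Y=y$ is $\varphi_{T-t}(y)\varphi_t(y-x)/\bar\varphi_T(0)$. Thus, as in \cite{LB}, the effective noise $\alpha Y-X$ has density $\varphi_t\bar\varphi_{T-t}/\bar\varphi_T(0)$. Let $k$ equal $\varphi_t$ outside the Voronoi cell and $0$ inside it. Since $V\bar\varphi_T(0)\ge1$, the error probability is at most
\begin{equation}\label{eq:holder}
\frac1V\int_\Omega(V\bar k)(V\bar\varphi_{T-t})\le\|V\bar k\|_p\,\|V\bar\varphi_{T-t}\|_{p'} .
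\end{equation}
Here the norms refer to the uniform probability measure on $\Omega$, and $1/p+1/p'=1$. Choose $p=\max\{1,e/(T-t)\}$. Since $T-t=\SNR/\mu>e-1$, we have $1\le p<2$ and $2/p-1=\theta$.

By the Hausdorff--Young inequality, (\ref{eq:flat}) and (\ref{eq:flatlim}),
\[
\|V\bar\varphi_{T-t}\|_{p'}\le\bigl(1+\epsilon(p(T-t))\bigr)^{1/p}=e^{o(n)}.
\]
Next, $\|V\bar k\|_1=P_e(\Lambda,t)$. Separating the term $x=0$ below, and using $\varphi_t^2=(4\pi t)^{-n/2}\varphi_{t/2}$, we get
\begin{align*}
\|V\bar k\|_2^2&=V\sum_{x\in\Lambda}\int k(z)k(z+x)\,dz\\
&\le V(4\pi t)^{-n/2}\bigl(P_e(\Lambda,t/2)+S(2t)\bigr)\\
&\le2\Bigl(\frac e{2t}\Bigr)^{n/2}S(2t)\le e^{o(n)} .
\end{align*}
The last step uses Theorem~\ref{thm:spec}. Interpolation gives $\|V\bar k\|_p\le P_e(\Lambda,t)^\theta e^{o(n)}$, and (\ref{eq:holder}) completes the proof.
\end{IEEEproof}

\begin{rem}
If instead $1+\SNR<e\mu$, then $S(T)\to0$ by Theorem~\ref{thm:spec}, and the encoder sends the origin with probability tending to one. So, for these lattices, the upper limit on $\mu$ cannot be raised.
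\end{rem}

\section{Conclusions and Discussion}

We have shown that the union bound gives the true error exponent of a sequence of lattices whenever that exponent exceeds $\frac12\log\frac e2$, and that no smaller threshold will do. The version for finite codes reduces the reliability function below the critical rate to an extremal problem about pairwise distances. We have not solved that extremal problem. For lattices it is the minimization of the theta series, that is, of the energy in the Gaussian core model \cite{CdCI}.

For centered lattice Gaussian coding at $\SNR>e-1$, the two design criteria reduce to one: attaining Poltyrev's exponent is enough. We have not determined whether a vanishing error probability up to the Poltyrev limit already implies (\ref{eq:flatlim}). It would also be of interest to extend Theorem~\ref{thm:main} to discrete channels, where a substitute for (\ref{eq:stam}) is needed.

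\appendices

\section{Proof of Lemma \ref{lem:cut}}\label{app:cut}

The gradient of $u$ vanishes outside
\[
\mathcal T=\{y:1/(2m^2)\le q(y)\le1/m^2\}\subset\mathcal S .
\]
Let $b(y)=\sum_cp_c\|y-c\|^2$, so that $\|g\|^2\le b$. Direct differentiation gives
\[
\nabla\log q=g-\sum_c\frac{p_c^2}q(y-c).
\]
The weights $p_c^2/q$ sum to one. On $\mathcal T$ they satisfy $p_c^2/q\le p_c/\sqrt q\le\sqrt2\,mp_c$. Hence, on $\mathcal T$,
\[
\|\nabla u\|^2\le9\|\nabla\log q\|^2\le18(1+\sqrt2\,m)\,b\le36\,mb .
\]
By (\ref{eq:unfold}) and (\ref{eq:nu}),
\begin{align*}
\E\|\eta\|^2&=\frac4{KU_1}\int_\Omega F^2\|\nabla u\|^2,\\
|\beta|&\le\frac2{KU_1}\int_\Omega F^2\|g\|\,\|\nabla u\| .
\end{align*}
Since $U_1\ge U/2$, both quantities are
\begin{equation}\label{eq:both}
O\Bigl(\frac m{KU}\int_{\Omega\cap\mathcal T}F^2b\Bigr).
\end{equation}
On $\mathcal T$, every $p_c\le1/m\le1/2$, so $F\le2(F-a_c)$. Therefore
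\[
F^2b=\sum_ca_cF\|y-c\|^2\le2\sum_{c\ne c'}a_ca_{c'}\|y-c\|^2 .
\]
By Cauchy--Schwarz, Lemma~\ref{lem:tail} and (\ref{eq:long}),
\[
\frac1{KU}\int_{\Omega\cap\mathcal T}F^2b\le2\E_\Pi\bigl[\|Z\|^2\mathbf 1\{y\in\mathcal S\}\bigr]=O(1/m).
\]
Substituting into (\ref{eq:both}) proves the lemma.

\section{Proof of Theorem \ref{thm:spec}}\label{app:spec}

\emph{(a) implies (b).} For $T\in[1,2)$, put $\mu=4/T$. Then $E_P(\mu)=\frac12\log\frac eT>\Ec(\infty)$ and $U=S(T)$. Apply Corollary~\ref{cor:tight}.

\emph{(b) implies (c).} We first extend (b) to $T=2$. Lemma~\ref{lem:mono} gives $S(4)\le2^n(1+S(1))$. If $\frac12=\frac{1-\lambda}T+\frac\lambda4$, then $S(2)\le S(T)^{1-\lambda}S(4)^\lambda$ by H\"older's inequality. Letting $T\uparrow2$ after $n\to\infty$ gives
\begin{equation}\label{eq:S2}
S(2)\le(2/e)^{n/2}e^{o(n)}.
\end{equation}

For $T\in[1,2]$, we now have
\[
N_\Lambda(\sqrt{Tn})\le e^{n/2}S(T)\le T^{n/2}e^{o(n)}.
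\]
This is uniform in $T$, because $N_\Lambda$ is monotone and the interval is compact. Also, $N_\Lambda(r)\le e^{r^2/2}S(1)$ shows that $N_\Lambda(r)=0$ unless $r^2\ge n-o(n)$. This proves (c) for $r^2\le2n$.

For larger radii we truncate a Gaussian and then convolve it, in the spirit of the smoothing bounds of \cite{DDRT}. Let
\[
f(z)=\min\{\varphi_1(z),1/V\}=\varphi_1(z)\,e^{-(n-\|z\|^2)_+/2}.
\]
By (\ref{eq:S2}),
\[
\int_\Omega\bar f^{\,2}=\sum_{x\in\Lambda}(f*f)(x)\le\frac1V+\frac{S(2)}{(4\pi)^{n/2}}\le\frac{e^{o(n)}}V .
\]
Consequently, uniformly in $T\ge2$,
\begin{equation}\label{eq:conv}
\sum_{x\in\Lambda}(f*f*\varphi_{T-2})(x)=\int_\Omega\bar f\,(\bar f*\varphi_{T-2})\le\frac{e^{o(n)}}V,
\end{equation}
where $\varphi_0$ is the unit mass at the origin.

Fix $x$ in the shell $Tn\le\|x\|^2<T(n+1)$. Take independent Gaussian vectors of variances $1$, $1$ and $T-2$, and condition on their sum being $x$. Each of the first two, $Z_1$ and $Z_2$, then has mean $x/T$ and covariance $(1-1/T)I$. Thus $\|Z_i\|^2$ has mean at least $n$ and variance at most $2n+4(n+1)/T\le6n$. It follows that $\E(n-\|Z_i\|^2)_+\le\sqrt{6n}$. Jensen's inequality gives
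\begin{align*}
(f*f*\varphi_{T-2})(x)&=\varphi_T(x)\,\E\prod_{i=1}^2e^{-(n-\|Z_i\|^2)_+/2}\\
&\ge T^{-n/2}e^{-\sqrt{6n}-1/2}/V .
\end{align*}
By (\ref{eq:conv}), the shell contains at most $T^{n/2}e^{o(n)}$ lattice points, uniformly in $T$. The shells with $T=2(1+1/n)^j$, $j\ge0$, cover $\|x\|^2\ge2n$. Their bounds form a geometric progression with ratio at least $\sqrt2$. Summing over those with $Tn\le r^2$ proves (c).

\emph{(c) implies (a) and (\ref{eq:flatlim}).} For every $T>0$,
\begin{align*}
S(T)&=\int_0^\infty N_\Lambda(r)\,\frac rT\,e^{-r^2/2T}dr\\
&\le e^{o(n)}\Bigl(\frac{2T}n\Bigr)^{n/2}\Gamma\Bigl(\frac n2+1\Bigr)=e^{o(n)}\Bigl(\frac Te\Bigr)^{n/2}.
\end{align*}
Together with (\ref{eq:flat}), $S\ge0$ and $\epsilon\ge0$, this gives (\ref{eq:flatlim}).

For $2\le\mu\le4$, the union bound now gives the exponent $E_P(\mu)$. For $\mu\ge4$, use $S(4/\mu)\le S(1)^{\mu/4}$. For $1<\mu<2$, we have
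\[
\varphi_{1/\mu}(z)\le(\mu/2)^{n/2}e^{n(1-\mu/2)}\varphi_{1/2}(z)\quad\text{if }\|z\|^2\le n .
\]
The errors inside this ball therefore have probability at most
\[
(\mu/2)^{n/2}e^{n(1-\mu/2)}S(2)\le e^{-nE_P(\mu)+o(n)}.
\]
By the Chernoff bound, the noise leaves the ball with probability at most $e^{-nE_P(\mu)}$. This proves (a).

\end{document}
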